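# A Short Proof of Indexability for Hepatitis C Treatment Prioritization in Prisons

Claude

*Autonomous unpublished manuscript*

Ayer, Zhang, Bonifonte, Spaulding and Chhatwal model the allocation of hepatitis C treatment in prisons as a restless bandit in which treatment may fail, liver damage does not reverse, and no infection occurs before release. Their main theorem states that the model is indexable under monotonicity conditions on mortality, rewards and cure rates. We give a short proof based on the fact that a patient can be cured only once. This fact bounds the expected number of treatments under every policy, so the advantage of withholding treatment is a maximum of non-decreasing functions of the subsidy. Of the original conditions, the proof uses only that cure rates do not decrease with fibrosis stage. For a discount factor below one, it also gives a ratio formula for the Whittle index of every treatable state.

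*Key words:* hepatitis C; treatment prioritization; restless bandits; indexability; Whittle index.

## 1. Introduction

Hepatitis C is common in U.S. prisons, and a prison with a limited drug budget must decide whom to treat first. Ayer et al. (2019) formulate this decision as a restless bandit problem and study the index policy of Whittle (1988). That policy is defined only if the problem is *indexable*: once a subsidy for withholding treatment makes withholding optimal, every larger subsidy must do so too. Their Theorem 1 establishes this property, and their other results on the Whittle index depend on it. Throughout, our numbering and comparisons refer to the manuscript version of their paper.

Their proof introduces the value function of the policy that always treats eligible patients, and then uses three lemmas. The first compares increments of this function with those of the optimal value function. The second computes the increments by induction, and the third bounds the resulting matrix series through nested geometric sums. Negative subsidies are handled by a separate assertion.

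In this note, we replace these steps with a count. If each treatment succeeds with probability at least $q$ and at most one can succeed, then $q$ times the expected number of treatments is at most one. Since this holds for every policy, we need not compare the optimal policy with any other. The argument covers subsidies of both signs at once and does not use the conditions on mortality and rewards.

We discuss earlier work in §2 and state the model in §3. The complete proof is in §4.1, and §4.2 gives two by-products. We conclude in §5.

## 2. Literature Review

The closest work is Ayer et al. (2019), which contains the only earlier proof of the theorem that we know. The model and the theorem are theirs, as is the plan of showing that the difference between the two action values is monotone in the subsidy. Their Lemma 3 amounts to our counting bound, with right-hand side one, for the always-treat policy. Our contribution is to observe that the bound holds for all policies for an elementary reason, and that in this form it implies the theorem directly.

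A second stream of research gives general criteria for indexability. Niño-Mora (2001) works with partial conservation laws, which involve the positivity of marginal work; the coefficient $1-q_i a_\sigma$ below is a quantity of this kind. Akbarzadeh and Mahajan (2022) give sufficient conditions that cover, for example, small discount factors and active actions that reset the state to a fixed distribution. Neither feature is assumed here. Like them, we use the standard representation of the value function as an envelope of the values of individual policies. Niño-Mora (2023) surveys the area.

A third stream studies models with related dynamics. Ayesta et al. (2010) derive indices for jobs whose completion probabilities vary over time. Ayesta et al. (2019) use threshold policies to prove indexability of a machine repair model with non-decreasing repair rates. Yu et al. (2018) prove indexability for jobs with deadlines. We use no result from these papers.

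## 3. Background and Model Formulation

Indexability concerns one patient at a time. A patient's state is $(i,j,k)$, where $i$ is the health state, $j\ge1$ is the number of periods until release, and $k$ is age. In each period the patient is either treated (the *active* action) or not treated (the *passive* action). Then $j$ falls by one and $k$ rises by one, whatever the health state. The model of Ayer et al. has the following components.

- **Health states.** State 1 is uninfected. The *candidate* states $C=\{7,\dots,11\}$ are the fibrosis stages F0–F4, and states $2,\dots,6$ are their cured counterparts. States 12, 13 and 14 are decompensated cirrhosis, liver cancer and death.
- **Treatment matrix $Q$.** At $i\in C$, treatment cures the patient with probability $q_i=Q_{i,i-5}$, moving him to $i-5$, and otherwise leaves him at $i$. Outside $C$, treatment has no effect.
- **Progression matrix $R$.** After any treatment, health evolves by an upper triangular stochastic matrix $R$. There is no infection or reinfection in prison, so $R_{i,i'}=0$ for $i\notin C$ and $i'\in C$. Thus a patient outside $C$ never enters $C$.
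- **Rewards.** Each period yields $r_{i,k}$, and release yields a lump sum $z_{i,k}$. The discount factor is $\beta\in(0,1]$.

When the passive action earns an additional subsidy $W\in\mathbb R$, the optimal values are given by $V_{i,0,k}(W)=z_{i,k}$ and

$$
V_{i,j,k}(W)=r_{i,k}+\max\Big\{\beta\sum_{i'}(QR)_{i,i'}V_{i',j-1,k+1}(W),\;\; W+\beta\sum_{i'}R_{i,i'}V_{i',j-1,k+1}(W)\Big\}. \tag{1}
$$

As in Ayer et al., the recursion stops at release. In their full discounted model, a released patient is replaced by an independently drawn arrival. Including all later arrivals adds the same amount to both terms of the maximum, so it changes no optimal action.

## 4. Indexability Analysis and Structural Properties

### 4.1. Indexability Analysis

**Definition 1 (Indexability).** Let $\Pi(W)$ be the set of states at which the passive action attains the maximum in (1). The problem is *indexable* if $\Pi(W_1)\subseteq\Pi(W_2)$ whenever $W_1\le W_2$.

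**Definition 2 (Whittle index).** In an indexable problem, the *Whittle index* of $(i,j,k)$ is $W_{i,j,k}=\inf\{W:(i,j,k)\in\Pi(W)\}$.

Ayer et al. assume all three parts of the following condition. We use only part (c).

**Condition 1.**

- (a) For all $i\in C$ and all $k$, we have $R_{i-5,14}\le R_{i,14}$, $r_{i-5,k}\ge r_{i,k}$ and $z_{i-5,k}\ge z_{i,k}$.
- (b) As $i$ increases, $R_{i,14}$ does not decrease, and $r_{i,k}$ and $z_{i,k}$ do not increase.
- (c) The cure rates satisfy $q_7\le q_8\le\dots\le q_{11}$.

Fix a state $(i,j,k)$ with $i\in C$. Call the current period 0, and let $X_t$ be the health state at the start of period $t$. A *continuation policy* $\sigma$ specifies whether to treat at each candidate state in each of the periods $1,\dots,j-1$. There are finitely many such policies, and exactly one if $j=1$. For a patient who is not cured in period 0 and then follows $\sigma$, define

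$$
Y_\sigma=\mathbb E\Big[\sum_{t=1}^{j-1}\beta^t r_{X_t,k+t}+\beta^j z_{X_j,k+j}\Big],
$$

$$
a_\sigma=\sum_{t=1}^{j-1}\beta^t\,\mathbb P(X_t\in C,\ \text{treated in period }t),\qquad
b_\sigma=\sum_{t=1}^{j-1}\beta^t\,\mathbb P(X_t\in C,\ \text{not treated in period }t).
$$

Let $G$ be the counterpart of $Y_\sigma$ for a patient who is cured in period 0. Such a patient stays outside $C$, so $G$ does not depend on $\sigma$. None of these numbers depends on $W$.

**Lemma 1.** *Under Condition 1(c), $q_i a_\sigma\le\beta$ for every continuation policy $\sigma$.*

*Proof.* Since $R$ is upper triangular and $C$ is never re-entered, every candidate state that the patient visits is at least $i$. Each treatment given in $C$ therefore succeeds with probability at least $q_i$. The patient is cured at most once, so

$$
q_i a_\sigma\le\sum_{t=1}^{j-1}\beta^t\,\mathbb P(\text{a cure occurs in period }t)\le\beta. \qquad\square
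$$

**Theorem 1.** *Under Condition 1(c), and hence under Condition 1, the hepatitis C treatment prioritization problem is indexable.*

*Proof.* Outside $C$ the two actions differ only by the subsidy, so the passive action is optimal exactly when $W\ge0$. It remains to consider a state $(i,j,k)$ with $i\in C$.

Write $W=W^+-W^-$, where $W^\pm=\max\{\pm W,0\}$. Subtract $W^+$ from the reward of both actions in every period. The number of periods is fixed, so this changes no comparison between actions. The active action now costs $W^+$ and the passive action costs $W^-$. At least one action is free, and outside $C$ it is optimal to take a free action.

The optimal value from period 1 onward, discounted to period 0, is therefore $G$ if the patient is cured in period 0. Otherwise it is

$$
F(W)=\max_\sigma\{Y_\sigma-a_\sigma W^+-b_\sigma W^-\}.
$$

In period 0, the passive action is worth $r_{i,k}-W^-+F(W)$ and the active action is worth $r_{i,k}-W^++q_iG+(1-q_i)F(W)$. The first value minus the second is

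$$
\begin{aligned}
D(W)&=W+q_i\big(F(W)-G\big)\\
&=\max_\sigma\big\{q_i(Y_\sigma-G)+(1-q_i a_\sigma)W^+-(1+q_i b_\sigma)W^-\big\}.
\end{aligned}\tag{2}
$$

Both $W^+$ and $-W^-$ are non-decreasing in $W$. Their coefficients in (2) are nonnegative, by Lemma 1 and because $b_\sigma\ge0$. Hence $D$ is a maximum of non-decreasing functions and is itself non-decreasing. Since $(i,j,k)\in\Pi(W)$ exactly when $D(W)\ge0$, the problem is indexable. $\square$

### 4.2. Structural Properties of the Whittle Index

Equation (2) has two further consequences, which we prove in Appendix A. Neither is needed for Theorem 1. Let $m_\sigma=q_i(G-Y_\sigma)$, the expected gain from treating now when $\sigma$ is followed afterward.

**Proposition 1.** *Suppose that Condition 1(c) holds and $\beta<1$. For every state $(i,j,k)$ with $i\in C$,*

$$
W_{i,j,k}=\min_\sigma w_\sigma,\qquad\text{where}\quad
w_\sigma=\begin{cases} m_\sigma/(1-q_i a_\sigma), & m_\sigma\ge0,\\[2pt] m_\sigma/(1+q_i b_\sigma), & m_\sigma<0.\end{cases}
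$$

This formula is in the spirit of the ratio formula of Gittins (1979). For the policy that never treats, $a_\sigma=0$ and $m_\sigma$ is the closed-form expression $\hat W_{i,j,k}$ in Equation 7 of Ayer et al. They identify that expression with the index of F4 patients under a further monotonicity assumption. Under the hypotheses of Proposition 1, it is an upper bound on the index at every fibrosis stage, provided it is nonnegative.

The ordering of the cure rates can also be replaced by a hypothesis that is checked by solving (1) at a single subsidy.

**Proposition 2.** *Suppose that at $W=0$ the active action is strictly better than the passive action at every state $(i,j,k)$ with $i\in C$. Then the problem is indexable, whether or not Condition 1 holds.*

The next example shows that the dynamics of §3 alone do not guarantee indexability.

**Example 1.** Take $\beta=0.8$, $q_{10}=1$ and $q_{11}=1/2$. Let $R$ send state 10 to state 11 and fix every other state. Let all rewards be zero except $z_{5,k}=299/\beta^3$ and $z_{6,k}=400/\beta^3$ for all $k$. At state $(10,3,k)$ we have $G=299$, and the possible pairs $(Y_\sigma,a_\sigma)$ are $(0,0)$, $(200,0.8)$, $(200,0.64)$ and $(300,1.12)$. Equation (2), whose derivation does not use Condition 1, gives $D(0)=1$ and $D(100)=-11$. This instance is not indexable.

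## 5. Discussion and Conclusion

The proof has a simple economic reading. View a positive subsidy as the price of a treatment. Treating now uses one course and, with probability $q_i$, saves all later courses. When cure rates do not decrease with fibrosis stage, the expected saving is at most one course under any policy. A higher price therefore cannot favor treating now.

The argument does not depend on the number of fibrosis stages. It also applies unchanged if $R$ varies with age, as long as each matrix has the two structural properties in §3. Like the original proof, it relies on the absence of reinfection before release, since otherwise a patient could be cured more than once. Reinfection after release enters only through $z$, which Theorem 1 leaves unrestricted.

## Appendix A. Proofs of the Results in §4.2

Fix $(i,j,k)$ with $i\in C$, and put

$$
\varphi_\sigma(W)=-m_\sigma+(1-q_i a_\sigma)W^+-(1+q_i b_\sigma)W^-.
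$$

Equation (2) holds with or without Condition 1. It shows that the set of subsidies at which the passive action is optimal is $\bigcup_\sigma\{W:\varphi_\sigma(W)\ge0\}$.

*Proof of Proposition 1.* By Lemma 1, $1-q_i a_\sigma\ge1-\beta>0$. Hence $\varphi_\sigma$ is strictly increasing, and substitution shows that it vanishes at $w_\sigma$. The union is therefore $[\min_\sigma w_\sigma,\infty)$. $\square$

*Proof of Proposition 2.* The hypothesis says that $D(0)<0$, so $m_\sigma>0$ for every $\sigma$. Each $\varphi_\sigma$ is then negative on $(-\infty,0]$ and affine on $[0,\infty)$. The set where it is nonnegative is thus empty or of the form $[w,\infty)$, and the same holds for the finite union of these sets. Outside $C$, the passive action is again optimal exactly when $W\ge0$. $\square$
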